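# Necessary and Sufficient Conditions for Backward Coupling of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain written as a stochastic recursive sequence couples backward if its paths, started further and further in the past, eventually agree at time zero. Foss and Tweedie showed that this happens when the forward coupling time has finite mean, and that at most one moment is then lost. For recursions with i.i.d. input on a Polish space we determine exactly when it happens. There must be an invariant probability $\pi$, any two states in some set of full $\pi$-measure must be able to meet, and the initial law must reach every set of positive $\pi$-measure in finite mean time.

Under the first two conditions, backward coupling succeeds from $\pi$-almost every state, with no moment assumption and no loss of moments, and it succeeds from every initial law if and only if the chain is uniformly ergodic. For such recursions we find the tail of a successful backward coupling time up to constant factors, and show that the finiteness of its polynomial and subgeometric moments does not depend on the recursion chosen. If the $\beta$-mixing coefficients are regularly varying, each such recursion couples two independent stationary starting points in an asymptotically maximal way.

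*Keywords:* backward coupling, Loynes scheme, stochastic recursive sequences, regular measures, uniform ergodicity, maximal coupling

*AMS Subject classification:* 60J05, 60J10, 60K05

## 1 Introduction

Loynes [15] constructed the stationary waiting time of a queue by starting the system empty at time $-n$, keeping the input fixed, and letting $n$ grow. For a stable single-server queue the value seen at time zero eventually stops changing, and its final value has the stationary law. The same device underlies the renovation theory of Borovkov and Foss [4] and the coupling-from-the-past (CFTP) algorithm of Propp and Wilson [18]. This paper determines when it works for a Markov chain, and how quickly.

Let $P$ be a transition law on a Polish space $\mathsf X$, realized as a stochastic recursive sequence
$$X_{n+1}=f(X_n,\xi_n)\tag{1}$$
with i.i.d. input $\{\xi_n\}$. At each negative time we start a path, either from a fixed state or from a fresh draw from a law $\lambda$. The *backward coupling time* $\nu$ measures how far back one must go for all earlier paths to agree at time zero. When $\nu$ is finite, their common value is an exact sample from an invariant probability $\pi$.

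Foss and Tweedie [8] gave two kinds of result about this construction. For CFTP, which starts paths from all states at once, they showed that uniform ergodicity is necessary, and that it is sufficient for a suitable recursion for a skeleton of the chain. For a single starting state, they showed that $\nu$ is finite if the forward coupling time with the stationary chain has finite mean, and that $\nu$ then has at most one moment fewer than that time. They also gave an example in which a moment is lost, and noted that none is lost for a monotone chain started at its minimum.

Dominated forms of CFTP were later constructed for geometrically ergodic chains by Kendall [12], and for a class of slower chains by Connor and Kendall [6]. These use couplings designed for the purpose. On a countable space, the paths issuing from a positive recurrent state were studied by Baccelli, Haji-Mirsadeghi and Murphy [1], who showed that they occupy finitely many states at each time. The equivalence of forward and pullback attraction on such spaces is treated by Chemnitz, Engel and Olicón-Méndez [5]. On a general space, however, no state need ever be revisited.

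We have three aims. The first is a criterion valid for every $f$ and every $\lambda$. Recall [16, 17] that $\lambda$ is *regular* for $\pi$ if
$$\mathbb E_\lambda[T_B]<\infty\quad\text{whenever }\pi(B)>0,\tag{2}$$
where $T_B=\min\{n\ge1:X_n\in B\}$. In Sections 2–4 we prove that $\nu$ is finite if and only if there is an invariant probability $\pi$ for which $\lambda$ is regular, and any two states in a set of full $\pi$-measure meet with positive probability. When states can meet in this way, the two conditions of [8] become special cases: a finite mean forward coupling time is the criterion for $\lambda=\pi$, and uniform ergodicity is the criterion for success from every $\lambda$. From $\pi$-almost every fixed state, no further condition is needed.

The second aim, in Section 5, is to find the tail of $\nu$. Up to constants it is the tail of a forward coupling time from a modified initial law. It follows that the loss of a moment is confined to a $\pi$-null set of starting states.

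The third aim is to understand the role of $f$. One might expect that a poor recursion could couple successfully but much more slowly than the chain converges. Section 6 shows that this cannot happen on polynomial or subgeometric scales, and that geometric ergodicity always gives geometric tails.

These results concern the existence and size of $\nu$. They do not supply a rule for recognizing, during a simulation, that $\nu$ has been passed.

## 2 Stochastic Recursive Sequences

A *representation* of $P$ is a measurable map $f:\mathsf X\times[0,1]\to\mathsf X$ such that $f(x,\xi)$ has law $P(x,\cdot)$ when $\xi$ is uniform. We freely use other forms of noise, since they can be coded by a uniform variable. Given i.i.d. uniform variables $\{\xi_n\}_{n\in\mathbb Z}$, put
$$F_n=f(\cdot,\xi_n),\qquad F_{s,t}=F_{t-1}\circ\cdots\circ F_s,$$
with $F_{s,s}$ the identity. We write $\mu(g)=\int g\,d\mu$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

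**Forward coupling.** Paths that have met stay together. Let
$$\tau(y,z)=\min\{n\ge0:F_{0,n}y=F_{0,n}z\},\qquad p_n(y,z)=\mathbb P(\tau(y,z)>n).$$
When $\pi$ is an invariant probability, let $\tau_\mu=\tau(Y,Z)$, where $Y\sim\mu$ and $Z\sim\pi$ are independent of each other and of the input. We write $\tau_x$ when $\mu=\delta_x$, and set
$$q_n(y)=\mathbb P(\tau_y>n),\qquad \bar q_n=\pi(q_n),\qquad d_n(y)=\|P^n(y,\cdot)-\pi\|,\qquad \beta_n=\pi(d_n).$$
All four are non-increasing in $n$, and the $\beta_n$ are the $\beta$-mixing coefficients of the stationary chain. The coupling inequality gives
$$\|\mu P^n-\pi\|\le\mathbb P(\tau_\mu>n)=\mu(q_n),\qquad \beta_n\le\bar q_n.\tag{3}$$

Because one input drives all the paths, we have $p_n(y,z)\le p_n(y,w)+p_n(w,z)$. Integrating one or two of the variables against $\pi$ yields
$$p_n(y,z)\le q_n(y)+q_n(z),\qquad q_n(y)\le p_n(y,w)+q_n(w),\qquad \bar q_n\le2q_n(w).\tag{4}$$
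Thus if $X,Y$ are two paths with meeting time $\tau$, and their histories up to time $t$ are independent of $\{\xi_s\}_{s\ge t}$, then
$$\mathbb P(\tau>t+n)\le\mathbb E\big[q_n(X_t)+q_n(Y_t);\ \tau>t\big].\tag{5}$$
This lets us control a pair of paths by looking at one path at a time.

We call $f$ *coalescent for* $\pi$ if there is a set $H$ with $\pi(H)=1$ such that $\mathbb P(\tau(y,z)<\infty)>0$ for all $y,z\in H$. No uniformity is required, and the condition can often be checked by inspection.

**Example 1: A queue with impatient customers.** Let
$$X_{n+1}=[X_n+s_n1\{X_n\le D_n\}-t_n]^+,$$
with i.i.d. triples of service, interarrival and patience times $(s_n,t_n,D_n)$. This recursion is not monotone. If $\mathbb P(s_0<t_0)>0$, a long run of customers with $s_n-t_n\le-\varepsilon$ brings any two states to zero. So the recursion is coalescent for any invariant probability.

**Example 2: The independence sampler.** Suppose $\pi$ has a finite positive density $w$ with respect to a proposal law. Draw a proposal $W$ and a uniform variable $\zeta$, and move each $x$ to $W$ if $\zeta<w(W)/w(x)$. Any two states accept the same proposal with positive probability. The recursion is therefore coalescent, however heavy the tail of $w$.

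We first show that the possibility of meeting forces meeting. The martingale in the proof is the one used to construct statistical equilibria of random maps [14]. For a specially constructed coupling, a related result is given by Kulik and Scheutzow [13].

**Theorem 2.1** *Let $\pi$ be an invariant probability. A representation is coalescent for $\pi$ if and only if $\bar q_n\to0$. In that case $d_n\to0$ $\pi$-almost everywhere.*

**Proof** If $\bar q_n\to0$, then $H=\{y:q_n(y)\to0\}$ has full measure. Its points meet almost surely by (4), and $d_n\to0$ on $H$ by (3).

Conversely, suppose $f$ is coalescent. Let $X,Y$ be paths with independent initial values of law $\pi$, let $\tau$ be their meeting time, and let $\gamma_n$ be the law of $(X_n,Y_n)$. By invariance of $\pi$, the sequence $M_n(A)=\pi(F_{-n,0}^{-1}A)$ is a bounded martingale for each Borel set $A$. Hence $\gamma_n(A\times B)=\mathbb E[M_n(A)M_n(B)]$ converges.

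Each $\gamma_n$ has both marginals equal to $\pi$, so the sequence has a weak limit point $\gamma$ with the same marginals. Approximating indicators in $L^1(\pi)$ by continuous functions with values in $[0,1]$ shows that $\gamma_n(A\times B)\to\gamma(A\times B)$ for all Borel $A,B$. Let $n\to\infty$ in
$$\gamma_{n+k}(A\times B)=\mathbb E\big[\gamma_n(F_{0,k}^{-1}A\times F_{0,k}^{-1}B)\big].$$
We find that $\gamma$ is invariant for the motion of pairs. For the diagonal $\Delta$ this gives
$$\gamma(\Delta)=\int\mathbb P(\tau(y,z)\le k)\,\gamma(dy,dz),\qquad k\ge0.$$
So $\gamma$-almost every pair off the diagonal has probability zero of meeting. Since $\gamma(H\times H)=1$, we must have $\gamma(\Delta)=1$, and therefore
$$\gamma_n(A\times A^c)\to0\quad\text{for every Borel set }A.\tag{6}$$

Now take an independent copy of the input and an independent $W\sim\pi$. Let $\mathcal A$ be the random set of states whose paths eventually meet the path from $W$ under this copy. The function $s(y)=\mathbb P(y\in\mathcal A)$ is positive on $H$. Any two points of $\mathcal A$ meet under the copy, so
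$$s(y)\le\mathbb P(y\in\mathcal A,\ z\notin\mathcal A)+\mathbb P(\tau(y,z)<\infty).$$
Substituting $(X_n,Y_n)$ and integrating over $\{\tau>n\}$ gives
$$\mathbb E[s(X_n);\ \tau>n]\le\mathbb E[\gamma_n(\mathcal A\times\mathcal A^c)]+\mathbb P(n<\tau<\infty).$$
The right side tends to zero by (6) and bounded convergence. As $X_n\sim\pi$, it follows that $\limsup_n\bar q_n\le\pi(s\le\varepsilon)$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ completes the proof. $\square$

Every chain with the convergence property in Theorem 2.1 has a coalescent representation, provided that, as in [8], we allow passage to a skeleton.

**Theorem 2.2** *Let $\pi$ be an invariant probability with $d_n\to0$ $\pi$-almost everywhere. Let $m\ge1$ be such that $P^m(y,\cdot)$ is not singular with respect to $\pi$ for a set of $y$ of positive $\pi$-measure, as holds for all large $m$. Then $P^m$ has a representation that is coalescent for $\pi$.*

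**Proof** Choose a measurable $a:\mathsf X^2\to[0,1]$, not zero $\pi\otimes\pi$-almost everywhere, with $P^m(y,dw)\ge a(y,w)\pi(dw)$. We toss a fair coin to choose between two random maps, each representing $P^m$.

For the first, draw $W\sim\pi$ and a uniform $\zeta$. Send $y$ to $W$ if $\zeta<a(y,W)$, and otherwise move it by the normalized residual kernel, using fresh noise. This map has positive probability of merging each pair in
$$D=\Big\{(y,z):\int a(y,w)a(z,w)\,\pi(dw)>0\Big\},$$
and $\pi\otimes\pi(D)>0$ by Fubini's theorem.

For the second, choose a set $O$ from a countable base of $\mathsf X$, each set having positive probability. Apply independent copies of a representation of $P^m$ on $O$ and on $O^c$. For $y\ne z$, the law of the image pair then dominates a positive multiple of $P^m(y,\cdot)\otimes P^m(z,\cdot)$.

By induction on $k$, a pair can meet whenever $P^{km}(y,\cdot)\otimes P^{km}(z,\cdot)$ charges $D$. This holds for large $k$ if $d_n(y)\to0$ and $d_n(z)\to0$. $\square$

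In particular, $m=1$ will do for ergodic chains on countable spaces and for ergodic chains with transition densities with respect to $\pi$.

## 3 Backward Coupling

Fix an initial law $\lambda$. We work on the canonical space of an i.i.d. sequence $\omega_n=(\xi_n,\eta_n,\zeta_n)$, $n\in\mathbb Z$, with independent components. Here $\eta_n\sim\lambda$ is the initial value of the path started at time $n$, and the uniform variable $\zeta_n$ will be used in Section 4. The shift is $(\theta\omega)_n=\omega_{n+1}$, and $\mathcal G_t$ is the $\sigma$-field generated by $\omega_0,\dots,\omega_{t-1}$.

Put $X_n=F_{0,n}\eta_0$ and $Z_j=X_j\circ\theta^{-j}=F_{-j,0}\eta_{-j}$. The minimal backward coupling time of [8] is
$$\nu_\lambda=\min\{n\ge0:Z_j=Z_n\text{ for all }j\ge n\}.\tag{7}$$
We write $\nu_x$ when $\lambda=\delta_x$, and call the coupling *successful* if $\nu_\lambda<\infty$ almost surely.

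In that case, as in [8, Theorem 3.1], the variables $\bar X_t=\lim_jF_{-j,t}\eta_{-j}$ form a stationary solution of (1), and $\bar X_t$ depends only on $\{\omega_s\}_{s<t}$. Their common law $\pi$ is invariant, and we call it the *limit law*. On $\{\nu_\lambda\le n\}$ we have $F_{-n,0}\eta_{-n}=F_{-n,0}\bar X_{-n}$. So, with $q_n$ defined from the limit law,
$$\lambda(q_n)\le\mathbb P(\nu_\lambda>n).\tag{8}$$

Necessary conditions for success require a converse to the Borel–Cantelli lemma for strongly dependent events. The following lemma provides one.

**Lemma 3.1** *Let $R$ be a $\{\mathcal G_t\}$-stopping time with values in $\{1,2,\dots,\infty\}$.*

*(i) If $\mathbb E[R]=\infty$, then almost surely $R\circ\theta^{-j}>j$ for infinitely many $j\ge1$.*

*(ii) If $\mathbb E[R]<\infty$, and the events $A_j\subset\{R>j\}$ depend only on $\{\omega_s\}_{s\ge0}$, then*
$$\mathbb P(\theta^{-j}\omega\in A_j\text{ for some }j\ge0)\ \ge\ \frac1{\mathbb E[R]}\sum_{j\ge0}\mathbb P(A_j).\tag{9}$$

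**Proof** The times $R_0=0$, $R_{k+1}=R_k+R\circ\theta^{R_k}$ form a renewal process, possibly terminating. Let $u_s$ be the probability of a renewal at $s$. By the elementary renewal theorem, the Cesàro means of $u_s$ tend to $1/\mathbb E[R]$.

For (i), fix $n$ and let $t>n$. If there is no renewal in $[t-n,t]$, the last renewal before $t$ is at a time $t-j$ with $j>n$ and $R\circ\theta^{t-j}>j$. By stationarity,
$$\mathbb P(R\circ\theta^{-j}>j\text{ for some }j>n)\ge1-\sum_{i=0}^nu_{t-i}.$$
Averaging over $t$ shows that the left side equals one, for every $n$.

For (ii), fix $t$. For $0\le j\le t$, consider the event that $t-j$ is a renewal and $\theta^{t-j}\omega\in A_j$. It has probability $u_{t-j}\mathbb P(A_j)$, because its first requirement belongs to $\mathcal G_{t-j}$. These events are disjoint, since each makes $t-j$ the last renewal in $[0,t]$. By stationarity, the left side of (9) is thus at least $\sum_{j\le t}u_{t-j}\mathbb P(A_j)$. Average over $t$ and apply Fatou's lemma. $\square$

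We apply this to two paths started one step apart. Put $X'_n=F_{1,n}\eta_1$ for $n\ge1$, and define the *lag-one coupling time*
$$\sigma=\min\{n\ge1:X_n=X'_n\}.$$

**Theorem 3.2** *For any representation and any $\lambda$, if $\mathbb E[\sigma]=\infty$ then $\nu_\lambda=\infty$ almost surely. If $\mathbb E[\sigma]<\infty$, then backward coupling is successful, and for all $n\ge0$*
$$\frac1{1+\mathbb E[\sigma]}\sum_{j>n}\mathbb P(\sigma>j)\ \le\ \mathbb P(\nu_\lambda>n)\ \le\ \sum_{j>n}\mathbb P(\sigma>j).\tag{10}$$

**Proof** For $j\ge1$, we have $Z_j\ne Z_{j-1}$ exactly when $\sigma\circ\theta^{-j}>j$. Hence
$$\{\nu_\lambda>n\}=\bigcup_{j>n}\{\sigma\circ\theta^{-j}>j\},$$
which gives the upper bound. The variable $R=\max(\sigma,2)$ is a $\{\mathcal G_t\}$-stopping time; the maximum is needed because $\sigma$ depends on $\eta_1$. If $\mathbb E[\sigma]=\infty$, apply Lemma 3.1(i). Otherwise apply (9), with $A_j=\{\sigma>j\}$ for $j>n$ and $A_j=\emptyset$ for $j\le n$. $\square$

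The upper bound is a union bound of the type used in [8, Section 6], and the same sum is used to bound total variation distances in [2]. The time $\sigma$ is also the running time of the unbiased estimators of Glynn and Rhee [9] and Jacob, O'Leary and Atchadé [11], when their two chains are driven by (1). Such an estimator therefore has finite expected cost precisely when the Loynes scheme succeeds.

## 4 Backward coupling and regularity

To turn Theorem 3.2 into a condition on the chain, we need some standard constructions. Suppose for now that $\pi$ is invariant and $d_n\to0$ $\pi$-almost everywhere. The small set theorem [16, Theorem 5.2.1] then says that every set of positive $\pi$-measure contains a set $C$ with $\pi(C)>0$ such that
$$P^m(y,\cdot)\ge\delta\varphi\quad(y\in C),\qquad\text{where }\varphi=\pi(\cdot\mid C),\tag{11}$$
for some $m\ge1$ and $\delta\in(0,1]$. Fix such a triple $(m,C,\delta)$, and define
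$$Q=P^m-\delta1_C\otimes\varphi,\qquad S=\sum_{j=0}^{m-1}P^j,\qquad U=\sum_{k\ge0}Q^kS,\qquad K=\frac m{\pi(C)}.$$
None of these involves $f$.

The kernel $U$ is the occupation measure up to a Nummelin regeneration [17]. To see this, let $a(y,z)\in[0,1]$ be a jointly measurable density of $\delta1_C(y)\varphi$ with respect to $P^m(y,\cdot)$, and put
$$R=\min\{km:k\ge1,\ \zeta_{km-1}<a(X_{(k-1)m},X_{km})\}.$$
This is a $\{\mathcal G_t\}$-stopping time, and given $R=km$ the variable $X_R$ has law $\varphi$. For $t=km+j$ with $0\le j<m$ we have $\mathbb P(R>t,\ X_t\in\cdot)=\lambda Q^kP^j$, so
$$\lambda Ug=\mathbb E\sum_{t<R}g(X_t),\qquad \lambda U1=\mathbb E[R]\ge1.\tag{12}$$

**Lemma 4.1** *In this setting, let $g\ge0$ be measurable with $\pi(g)<\infty$.*

*(i) If $Y$ is a $P$-chain with respect to some filtration, with initial law $\mu$, and $T$ is a bounded stopping time of that filtration, then*
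$$\mathbb E\sum_{t<T}g(Y_t)\le\mu Ug+K\pi(g)\,\mathbb E[T].\tag{13}$$

*(ii) $Ug$ is finite $\pi$-almost everywhere.*

*(iii) If $\lambda$ is regular for $\pi$, then $\lambda U1<\infty$.*

*(iv) For $0\le j\le n$, we have $\|\lambda P^n-\pi\|\le\lambda U1/(j+1)+\|\varphi P^{n-j}-\pi\|$.*

**Proof** Iterating $\pi=\pi Q+\delta\pi(C)\varphi$ and applying $S$ gives $\delta\varphi U\le K\pi$. The function $V=Ug$ satisfies $V=Sg+QV$, and so
$$P^mV+Sg=V+\delta1_C\,\varphi(V)\le V+K\pi(g).\tag{14}$$

(i) Put $v_k=\mathbb E[V(Y_{km});\ T>km]$. By (14),
$$v_{k+1}+\mathbb E[Sg(Y_{km});\ T>km]\le v_k+K\pi(g)\,\mathbb P(T>km).$$
We may assume $\mu(V)<\infty$. Sum over $k$, and note that the left side of (13) is at most $\sum_k\mathbb E[Sg(Y_{km});\ T>km]$.

(ii) We have $\varphi(V)<\infty$, so (14) gives $\varphi P^{km}V<\infty$ for every $k$. Also $\varphi P^n\to\pi$ in total variation, since $\varphi\ll\pi$. Given $j\ge0$, we can therefore choose $k$ with $\varphi P^{km-j-m}(C)>0$. By (11), $\varphi P^{km}$ then dominates a positive multiple of $\varphi P^j$. Thus $\varphi P^jV<\infty$ for all $j$, and $\pi(V=\infty)=\lim_j\varphi P^j(V=\infty)=0$.

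(iii) Take $V=U1$. We have just seen that $\varphi(SV)<\infty$, so $B=\{SV\le M\}$ has positive $\pi$-measure for some finite $M$. Let $T$ be the first multiple of $m$ with $T\ge T_B$. By the strong Markov property,
$$\mathbb E[(R-T)^+]\le\mathbb E[V(X_T)]\le\mathbb E\sum_{j<m}V(X_{T_B+j})=\mathbb E[SV(X_{T_B})]\le M.$$
Hence $\mathbb E[R]\le\mathbb E_\lambda[T_B]+m+M$.

(iv) Condition on $R$ on the event $\{R\le j\}$, and bound $\mathbb P(R>j)$ by Markov's inequality. $\square$

We can now prove our main result.

**Theorem 4.2** *For any representation $f$ of $P$ and any initial law $\lambda$, the following are equivalent:*

*(a) backward coupling from $\lambda$ is successful;*

*(b) the lag-one coupling time has finite mean;*

*(c) there is an invariant probability $\pi$ such that $f$ is coalescent for $\pi$ and $\lambda$ is regular for $\pi$.*

*When they hold, the measure $\pi$ in (c) is the limit law.*

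**Proof** Theorem 3.2 gives the equivalence of (a) and (b).

Assume (a), and let $\pi$ be the limit law. By (4) and (8), $\bar q_n\le2\lambda(q_n)\to0$, so $f$ is coalescent. Suppose $\mathbb E_\lambda[T_B]=\infty$. Lemma 3.1(i), applied to $T_B$, shows that almost surely $Z_j\notin B$ for infinitely many $j$. Then $\bar X_0\notin B$ almost surely, which says that $\pi(B)=0$. Hence $\lambda$ is regular.

Assume (c). By Theorem 2.1, $\bar q_n\to0$ and Lemma 4.1 applies, so $\lambda U1<\infty$. Sum (5) for the paths $X,X'$ over $1\le t<N$. Then apply (13) to each path separately, in the filtration generated by $\eta_0,\eta_1$ and the input. This gives, for all $n$ and $N$,
$$\sum_{1\le t<N}\mathbb P(\sigma>t+n)\le\mathbb E\!\!\sum_{1\le t<\sigma\wedge N}\!\!\big[q_n(X_t)+q_n(X'_t)\big]\le2\lambda Uq_n+2K\bar q_n\,\mathbb E[\sigma\wedge N].\tag{15}$$
Choose $L$ with $K\bar q_L\le1/4$. Taking $n=L$ in (15), we find
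$$\mathbb E[\sigma\wedge N]\le L+1+2\lambda U1+\tfrac12\mathbb E[\sigma\wedge N].$$
Rearranging and letting $N\to\infty$,
$$\mathbb E[\sigma]\le(2L+6)\,\lambda U1<\infty.\tag{16}$$
This proves (b). By Lemma 4.1(iv), $\lambda P^n\to\pi$, so $\pi$ is the limit law. $\square$

The last part of the proof used regularity only through $\lambda U1<\infty$. For coalescent $f$ this condition therefore implies success with limit law $\pi$, and so is equivalent to regularity. Three choices of initial law are of particular interest.

**Theorem 4.3** *Let $f$ be coalescent for an invariant probability $\pi$. Then backward coupling is successful*

*(i) from $\pi$-almost every state $x$, with limit law $\pi$;*

*(ii) from $\lambda=\pi$ if and only if $\mathbb E[\tau_\pi]<\infty$;*

*(iii) from every initial law if and only if $P$ is uniformly ergodic, that is, $\sup_yd_n(y)\to0$.*

**Proof** Part (i) holds because $U1$ is finite almost everywhere. For (ii), when $\lambda=\pi$ the variables $X_1$ and $\eta_1$ are independent with law $\pi$, so $\sigma-1$ has the law of $\tau_\pi$.

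For (iii), suppose first that $P$ is uniformly ergodic and $\pi(B)>0$. For some $n\ge1$ we have $P^n(y,B)\ge\pi(B)/2$ for all $y$. Thus $\mathbb E_y[T_B]$ is bounded, and every law is regular.

Conversely, suppose backward coupling succeeds from every law. Given $\lambda$, let $\pi'$ be the limit law from $\lambda'=(\lambda+\pi)/2$. By (8), a path with initial law $\pi$ almost surely meets one with initial law $\pi'$. Both laws are invariant, so $\pi'=\pi$. Hence $\lambda'$ is regular for $\pi$, and $\lambda U1\le2\lambda'U1<\infty$. A function integrable against every probability measure is bounded, so $U1$ is bounded. Lemma 4.1(iv) with $j=\lfloor n/2\rfloor$ now gives uniform ergodicity. $\square$

A successful CFTP scheme makes $\nu_\lambda$ finite for every $\lambda$, so (iii) contains the necessity half of [8, Theorem 4.2]. The sufficiency in (iii) holds for every coalescent representation, which is not so for CFTP itself. For instance, let $P(y,\cdot)=\pi$ have full support on the integers, and update all states independently. This recursion is coalescent, but each $F_n$ is almost surely onto.

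## 5 Moments of backward coupling times

For a regular law $\lambda$, define the probability measure
$$\rho_\lambda=\frac{\lambda U}{\lambda U1}.$$
It is the long-run occupation law of a chain that is restarted from $\lambda$ at each regeneration, and it does not depend on $f$. Backward coupling from $\lambda$ has the same tail, up to constants, as forward coupling from $\rho_\lambda$.

**Theorem 5.1** *Let $f$ be coalescent for an invariant probability $\pi$. There is a constant $c$, depending only on $f$ and the minorization (11), such that for every regular $\lambda$ and every $n\ge0$,*
$$\tfrac12\,\mathbb P(\tau_{\rho_\lambda}>n)\ \le\ \mathbb P(\nu_\lambda>n)\ \le\ c\,(\lambda U1)\,\mathbb P(\tau_{\rho_\lambda}>n).\tag{17}$$

**Proof** Combining (10), (15) and (16) gives
$$\mathbb P(\nu_\lambda>n)\le2\lambda Uq_n+2K(2L+6)\,\bar q_n\,\lambda U1.$$
By the last inequality in (4), $\bar q_n\,\lambda U1\le2\lambda Uq_n$. This proves the upper bound with $c=2+8K(L+3)$.

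For the lower bound, take the regeneration time $R$ and the events
$$A_j=\{R>j,\ F_{0,j+n}\eta_0\ne F_{j,j+n}\eta_j\},\qquad j\ge0.$$
If $\theta^{-j}\omega\in A_j$, then $F_{-j,n}\eta_{-j}\ne F_{0,n}\eta_0$, so $\nu_\lambda\circ\theta^n>n$. Hence (9) gives
$$\sum_j\mathbb P(A_j)\le\mathbb E[R]\,\mathbb P(\nu_\lambda>n).$$
For $j\ge1$ we have $\mathbb P(A_j)=\mathbb E[p_n(X_j,\eta_j);\ R>j]$, and $\eta_j$ is independent of $\mathcal G_j$. The middle inequality in (4) therefore yields
$$\mathbb E[q_n(X_j);\ R>j]\le\mathbb P(A_j)+\mathbb P(R>j)\,\lambda(q_n).$$
This also holds for $j=0$, when the left side is $\lambda(q_n)$. Summing over $j$ and using (12) and (8), we obtain $\lambda Uq_n\le2\,\mathbb E[R]\,\mathbb P(\nu_\lambda>n)$, as required. $\square$

This explains Example 3 of [8]. There the chain jumps from a transient state to a random height and then descends by unit steps to an absorbing state. The occupation measure $\rho_\lambda$ integrates the tail of the jump, and so one moment is lost. Such starting states are exceptional.

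**Theorem 5.2** *Let $f$ be coalescent for an invariant probability $\pi$.*

*(i) Let $r(n)\ge0$ be any sequence. For $\pi$-almost every $x$, the three series*
$$\sum_nr(n)\mathbb P(\nu_x>n),\qquad\sum_nr(n)\mathbb P(\tau_x>n),\qquad\sum_nr(n)\mathbb P(\tau_\pi>n)$$
*converge or diverge together.*

*(ii) If $\pi(\{x\})>0$, then for all $n\ge0$*
$$\mathbb P(\tau_x>n)\le\mathbb P(\nu_x>n)\le\frac{\mathbb P(\tau_x>n)}{\pi(\{x\})}.\tag{18}$$

**Proof** Almost every $x$ is regular, and for such $x$ we have $\bar q_n\le2q_n(x)\le2\mathbb P(\nu_x>n)$ by (4) and (8). So if the third series diverges, all three do. If it converges, then $g=\sum_nr(n)q_n$ is $\pi$-integrable. By (17) the first series is at most $c\,Ug(x)$, which is finite almost everywhere by Lemma 4.1(ii). This proves (i).

An atom of $\pi$ is regular, so the lower bound in (18) is (8). For the upper bound we refine the counting argument of [1]. The number $\mathbb P(\nu_x>n)$ is the probability that $F_{-j,n}x\ne F_{0,n}x$ for some $j\ge1$. For the least such $j$, the path started at time $-j$ does not visit $x$ during $(-j,0]$. Hence
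$$\mathbb P(\nu_x>n)\le\sum_{j\ge1}\mathbb E_x\big[p_n(X_j,x);\ T_{\{x\}}>j\big].$$
Decomposing the stationary chain at its last visit to $x$ gives
$$\pi\ge\pi(\{x\})\sum_{j\ge0}\mathbb P_x(X_j\in\cdot,\ T_{\{x\}}>j),$$
and (18) follows. $\square$

The closing remark of [8] suggests that there are irreducible chains that behave like Example 3 there. By (18), for a positive recurrent irreducible chain on a countable space with a fixed starting state, successful forward coupling always gives successful backward coupling, and no moment is lost.

## 6 Rates of coupling and rates of convergence

It remains to compare the forward coupling times with the convergence rate of $P$. Couplings attaining equality in the coupling inequality exist [10], but in general they are not Markovian. We show that every coalescent recursion comes close to equality. The first step is an approximate form, for pairs of paths, of the submultiplicativity of CFTP times [18, 8].

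**Theorem 6.1** *For any representation, any invariant probability $\pi$ and all integers $a,b,c\ge0$,*
$$\bar q_{a+b+c}\le2\,\bar q_a\,\bar q_c+\beta_b.\tag{19}$$
*If $f$ is coalescent for $\pi$, then:*

*(i) for every real $k>0$, $\mathbb E[\tau_\pi^k]<\infty$ if and only if $\sum_{n\ge1}n^{k-1}\beta_n<\infty$;*

*(ii) if $\beta_n$ is positive and regularly varying, then $\mathbb P(\tau_\pi>n)/\beta_n\to1$.*

**Proof** Take two paths with independent stationary initial values, and let $Y$ be one of them. By (5) and symmetry,
$$\bar q_{a+b+c}\le2\,\mathbb E[P^bq_c(Y_a);\ \tau_\pi>a]\le2\bar q_a\bar q_c+2\pi\big((P^bq_c-\bar q_c)^+\big).$$
The function $P^bq_c-\bar q_c$ has $\pi$-mean zero, and its absolute value is at most $d_b$. Its positive part therefore has mean at most $\beta_b/2$. This proves (19).

For (i), necessity follows from (3). For sufficiency, put $x_j=3^{jk}\bar q_{3^j}$. Since $\bar q_n\to0$, (19) gives
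$$x_{j+1}\le\tfrac12x_j+3^{(j+1)k}\beta_{3^j}$$
for large $j$. By Cauchy condensation the last terms are summable. Hence $\sum_jx_j<\infty$, which is equivalent to $\mathbb E[\tau_\pi^k]<\infty$.

For (ii), choose $M$ with $\beta_n\le M\beta_{3n}$ for all $n$, and put $y_j=\bar q_{3^j}/\beta_{3^j}$. Then $y_{j+1}\le2M\bar q_{3^j}y_j+M$, so $y_j$ is bounded. By monotonicity, $\bar q_n=O(\beta_n)$. Now fix $0<\varepsilon<1/2$, and use (19) with $a=c=\lfloor\varepsilon n\rfloor$ and $b=n-2a$. The term $2\bar q_a^2$ is $o(\beta_n)$. If $-\alpha$ is the index of regular variation, we obtain
$$\limsup_n\bar q_n/\beta_n\le(1-2\varepsilon)^{-\alpha}.$$
Let $\varepsilon\downarrow0$ and recall (3). $\square$

For faster rates we return to regeneration. Call $r:\mathbb Z_+\to[1,\infty)$ a *subgeometric rate* if it is non-decreasing, $r(a+b)\le r(a)r(b)$, and $r(n+1)/r(n)\to1$. Examples are $(1+n)^s$ with $s\ge0$, and $\exp(sn^\gamma)$ with $s>0$ and $0<\gamma<1$. Links between convergence rates and moments of regeneration times are classical [3, 17, 19]. The point of the next result is that they carry over to an arbitrary coalescent recursion, which need not make any use of regeneration.

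**Theorem 6.2** *Let $f$ be coalescent for an invariant probability $\pi$, and let $r$ be a subgeometric rate. Suppose $\sum_nr(n)d_n(y)<\infty$ on a set of positive $\pi$-measure. Then there is a constant $c_r$, which may depend on $f$, such that for every initial law $\mu$*
$$\sum_nr(n)\,\mathbb P(\tau_\mu>n)\le c_r\Big(1+\sum_nr(n)\|\mu P^n-\pi\|\Big).\tag{20}$$
*If instead the summability hypothesis holds for $r(n)=\kappa_0^n$ with $\kappa_0>1$, then (20) holds for $r(n)=\kappa^n$ with some $\kappa>1$.*

**Proof** For this proof, choose the set $C$ in (11) so that $\sum_nr(n)d_n$ is bounded on it. For any non-increasing sequence $a_n\ge0$,
$$\sum_kr(km)a_{km}\le\sum_nr(n)a_n\le m\,r(m)\sum_kr(km)a_{km}.$$
We may therefore pass to the $m$-skeleton and assume $m=1$.

We shall twice use the following observation. Suppose $0\le a_k\le1$, and that for some $L$ and all $N$
$$\sum_{k<N}r(k)a_{k+L}\le A+\tfrac14\sum_{k<N}r(k)a_k.\tag{21}$$
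Choose $k_0$ so that $r(k+L)\le2r(k)$ for $k\ge k_0$, and put $c_0=\sum_{k<k_0+L}r(k)$. Then $\sum_{k<N}r(k)a_k$ is at most $c_0$ plus twice the left side of (21). Consequently
$$\sum_kr(k)a_k\le2c_0+4A.\tag{22}$$

We first bound the regeneration time. Put $h_k=Q^k1$ and $W=\sum_kr(k)h_k$. Since $\sum_kh_k=U1$ is finite almost everywhere, $\pi(h_L)\to0$. Apply the decomposition
$$P^k=Q^k+\sum_{j=1}^k(h_{j-1}-h_j)\otimes\varphi P^{k-j}$$
to the function $h_L-\pi(h_L)$, and integrate against $\mu$. Writing $e_L(i)=|\varphi P^ih_L-\pi(h_L)|$, we get
$$\mu(h_{k+L})\le\|\mu P^k-\pi\|+\pi(h_L)\mu(h_k)+\sum_{j=1}^k\mu(h_{j-1})\,e_L(k-j).\tag{23}$$

Here $e_L(i)\le\varphi(d_i)$, and $\sum_ir(i)\varphi(d_i)<\infty$ by the choice of $C$. Also $e_L(i)\le\pi(h_L)/\pi(C)$, because $\varphi P^i\le\pi/\pi(C)$. By dominated convergence we can fix $L$ such that
$$\pi(h_L)+r(1)\sum_ir(i)e_L(i)\le\tfrac14.$$
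Multiply (23) by $r(k)$, use $r(k)\le r(j-1)r(1)r(k-j)$, and sum over $k<N$. This gives (21) for $a_k=\mu(h_k)$, and so
$$\mu(W)\le2c_0+4\sum_kr(k)\|\mu P^k-\pi\|.\tag{24}$$
In particular, $\varphi(W)$ and $\pi(W)$ are finite.

We next bound the coupling time. For an integer $L'$, put
$$V_n=\sum_{t\ge0}r(n+t)\,Q^tq_{L'},\qquad\varepsilon=r(1)\,\varphi(V_0).$$
We have $V_0\le W$ and $\varphi Q^tq_{L'}\le\min\{\varphi(h_t),\ \bar q_{L'}/\pi(C)\}$. By dominated convergence we can fix $L'$ so that $\varepsilon\le1/8$. Moreover,
$$PV_{n+1}+r(n)q_{L'}=V_n+\delta1_C\,\varphi(V_{n+1})\le V_n+\varepsilon\,r(n).$$
Telescoping as in Lemma 4.1(i), for a $P$-chain $Y$ and a bounded stopping time $T$,
$$\mathbb E\sum_{t<T}r(t)q_{L'}(Y_t)\le\mathbb E[W(Y_0)]+\varepsilon\,\mathbb E\sum_{t<T}r(t).$$
Apply this to both paths defining $\tau_\mu$, with $T=\tau_\mu\wedge N$. By (5),
$$\sum_{t<N}r(t)\mathbb P(\tau_\mu>t+L')\le\mu(W)+\pi(W)+\tfrac14\sum_{t<N}r(t)\mathbb P(\tau_\mu>t).$$
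This has the form (21), and (22) and (24) now give (20).

In the geometric case, the only step needing attention is the inequality $r(k+L)\le2r(k)$. Choose $L$ as above for the rate $\kappa_0^n$, and then $\kappa_1\in(1,\kappa_0]$ with $\kappa_1^L\le2$. The proof of (24) then works for every base in $(1,\kappa_1]$. Choose $L'$ for the rate $\kappa_1^n$, and finally $\kappa\in(1,\kappa_1]$ with $\kappa^{L'}\le2$. Both smallness conditions persist when the base decreases, so the whole argument applies to $\kappa^n$. $\square$

Together with Section 5, these results give criteria for backward coupling moments in which the representation no longer appears.

**Theorem 6.3** *Let $f$ be coalescent for an invariant probability $\pi$. Let $r$ be a subgeometric rate, or let $r(n)=(1+n)^{k-1}$ with $k>0$.*

*(i) For every regular $\lambda$,*
$$\sum_nr(n)\mathbb P(\nu_\lambda>n)<\infty\iff\sum_nr(n)\big(\beta_n+\|\rho_\lambda P^n-\pi\|\big)<\infty.$$

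*(ii) For $\pi$-almost every $x$, $\sum_nr(n)\mathbb P(\nu_x>n)<\infty$ if and only if $\sum_nr(n)\beta_n<\infty$.*

*(iii) If $P$ is geometrically ergodic, there is $\kappa>1$, which may depend on $f$, such that $\mathbb E[\kappa^{\nu_x}]<\infty$ for $\pi$-almost every $x$.*

**Proof** We claim that, for any $\mu$, the series $\sum_nr(n)\mu(q_n)$ converges if and only if $\sum_nr(n)(\beta_n+\|\mu P^n-\pi\|)$ does. Necessity follows from (3) and $\bar q_n\le2\mu(q_n)$. For subgeometric rates, sufficiency is Theorem 6.2. For powers it follows from Theorem 6.1(i) and the bound
$$\mu(q_{2n})\le\mu P^nq_n+\bar q_n\le\|\mu P^n-\pi\|+2\bar q_n,$$
which comes from (5).

Taking $\mu=\rho_\lambda$ and using Theorem 5.1 gives (i). Taking $\mu=\pi$ and using Theorem 5.2(i) gives (ii). For (iii), combine the geometric case of Theorem 6.2, with $\mu=\pi$, and Theorem 5.2(i). $\square$

There is a consequence for unbiased simulation. For bounded $h$, the Glynn–Rhee estimator of $\pi(h)$ is
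$$h(X_0)+\sum_{1\le t<\sigma}\big[h(X_t)-h(X'_t)\big],$$
and its absolute value is at most $2\sigma\sup|h|$. For any coalescent recursion and $\pi$-almost every starting state, it has finite expected cost by Theorems 4.2 and 4.3. By (10) and Theorem 6.3(ii), it also has finite variance as soon as $\sum_n\beta_n<\infty$. Similarly, Theorem 6.1(i) shows that the moment assumption on $\tau_\pi$ used by Douc, Jacob, Lee and Vats [7] is, for these couplings, a property of $P$ alone.

We end with two examples showing that neither of our structural assumptions can be dropped.

**Example 3: Dependent input.** Let $\{b_n\}$ be i.i.d. fair bits. Independently, let $\{W_n\}$ be i.i.d. positive integers with infinite mean. The input $\xi_n=(b_n,b_{n+1},W_n)$ is stationary and 1-dependent. On $\{0,1\}\times\mathbb Z_+$, put
$$f\big((a,k),(b,b',w)\big)=\begin{cases}(b',k-1),&k\ge1,\\(b',0),&k=0,\ a=b,\\(b',w),&k=0,\ a\ne b.\end{cases}$$
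Every path meets the stationary solution $(b_n,0)$ in finite time. The path started from $(a,0)$ at time $-j$ differs from this solution at time zero exactly when $b_{-j}\ne a$ and $W_{-j}\ge j$. These events are independent, and almost surely infinitely many occur and infinitely many fail. So backward coupling fails from both states charged by the stationary law, and Theorem 4.3(i) does not extend even to 1-dependent input.

**Example 4: A coupling of pairs only.** Let $P(y,\cdot)$ be uniform on the circle $\mathbb R/\mathbb Z$, so that $\beta_1=0$. Move a pair $(y,z)$ to $(V,V+e)$, where $V$ is uniform and $e$ is chosen as follows. If $z-y\in\{0,1/2\}$, put $e=0$. If $z-y=2^{-k}$ with $k\ge2$, put $e=2^{-k+1}$. Otherwise put $e=2^{-W}$, where $W$ is an independent positive integer with any prescribed law.

This is a successful Markovian coupling of two copies of the chain. From independent stationary initial values its meeting time is $W+1$, whose tail can be arbitrarily heavy. The results of this section thus depend on having a single random map that moves all states together, which is what gives (4).

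## References

[1] F. Baccelli, M.-O. Haji-Mirsadeghi and J.T. Murphy III. Doeblin trees. *Electron. J. Probab.* 24, 2019. arXiv:1811.10058.

[2] N. Biswas, P.E. Jacob and P. Vanetti. Estimating convergence of Markov chains with L-lag couplings. *Advances in Neural Information Processing Systems* 32, 2019.

[3] E. Bolthausen. The Berry–Esseen theorem for strongly mixing Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 60:283–289, 1982.

[4] A.A. Borovkov and S.G. Foss. Stochastically recursive sequences and their generalizations. *Siberian Adv. Math.* 2:16–81, 1992.

[5] R. Chemnitz, M. Engel and G. Olicón-Méndez. Random attractors on countable state spaces. Preprint, 2024.

[6] S.B. Connor and W.S. Kendall. Perfect simulation for a class of positive recurrent Markov chains. *Ann. Appl. Probab.* 17:781–808, 2007.

[7] R. Douc, P.E. Jacob, A. Lee and D. Vats. Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691.

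[8] S.G. Foss and R.L. Tweedie. Perfect simulation and backward coupling. *Stochastic Models* 14:187–203, 1998.

[9] P.W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A:377–389, 2014.

[10] D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete* 31:95–106, 1975.

[11] P.E. Jacob, J. O'Leary and Y.F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. Ser. B* 82:543–600, 2020.

[12] W.S. Kendall. Geometric ergodicity and perfect simulation. *Electron. Commun. Probab.* 9:140–151, 2004.

[13] A. Kulik and M. Scheutzow. A coupling approach to Doob's theorem. *Rend. Lincei Mat. Appl.* 26:83–92, 2015.

[14] Y. Le Jan. Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants. *Ann. Inst. H. Poincaré Probab. Statist.* 23:111–120, 1987.

[15] R.M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58:497–520, 1962.

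[16] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, London, 1993.

[17] E. Nummelin. *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press, 1984.

[18] J.G. Propp and D.B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9:223–252, 1996.

[19] P. Tuominen and R.L. Tweedie. Subgeometric rates of convergence of f-ergodic Markov chains. *Adv. Appl. Probab.* 26:775–798, 1994.
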